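\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{{\mathbb E}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\pa}{pa}

\title{A Note on Exact Inference over Strings:\\ Faster than the Dynamic Programming Table}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood of $L$ unaligned sequences of length $N$ on a phylogeny is the normalizer of a string-valued graphical model. Bouchard-C\^ot\'e used linear algebra to obtain a running time of $(cN)^L$ for this problem on star trees and perfect binary trees, where $c$ is the size of a branch transducer. For TKF91, where $c=2$, this matches the best known bound, due to Lunter, Mikl\'os, Song and Hein. We improve the dependence on both $N$ and $L$. On any fixed tree, with arbitrary transducers of fixed size, we compute the exact likelihood in $N^L/(\log N)^{1-o(1)}$ arithmetic operations, fewer than the number of cells in the dynamic programming table. For TKF91 on any tree, a second algorithm replaces the factor $2^L$ by a polynomial, which is $O(L^{2.59})$ for nucleotides. We also show that high-precision evaluation of the TKF91 likelihood is \#P-hard when $L$ varies, and that lowering its exponent for any one $L\ge2$ would give an exponential speedup for the satisfiability of general Boolean formulas.
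\end{abstract}

{\bf keywords} indel, statistical alignment, TKF91, string transducers, factor graphs, phylogenetics, rectangular matrix multiplication

\section{Introduction}

Models of sequence evolution with insertions and deletions allow a phylogeny to be scored directly from unaligned sequences, so that the inferred tree does not depend on one estimated alignment \cite{TKF,RS}. The price is that the score of each candidate tree is a sum over all alignments and all ancestral strings. This note studies the worst-case cost of evaluating that sum exactly.

With $L$ taxa and sequences of length $N$, the standard algorithms fill a table that has one cell for each $L$-tuple of prefixes. Such recursions were developed for the TKF91 model in \cite{TKF,SH,Hein,HJP}, and for general transducers in \cite{Holmes,WLPH}. Lunter, Mikl\'os, Song and Hein \cite{LMSH} obtained a running time of $O(2^LN^L)$ for TKF91 on any tree. Our starting point is the linear algebra treatment of Bouchard-C\^ot\'e \cite{BC}. Its main proposition gives a running time of $(cN)^L$ on star trees and perfect binary trees, for branch transducers of size $c$ and sparse triangular automata at the leaves. We know of no better worst-case bound, even for two sequences. Current practical methods avoid the full sum \cite{MGA}.

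We make three contributions. First, we show that most of the table need not be computed. On any fixed tree, and for arbitrary transducers of fixed size,
\[
\frac{N^L}{\log N}\;2^{O(\sqrt{\log\log N})}
\]
arithmetic operations suffice (Proposition~\ref{prop:main}). The case $L=2$ gives a subquadratic exact algorithm for the likelihood of a pair hidden Markov model. The leaves can be observed strings or, more generally, triangular automata of a kind we call \emph{banded}. Second, for TKF91 on any tree we reduce the work per cell from exponential to polynomial in $L$ (Proposition~\ref{prop:tkf}). For nucleotides the total is $O(L^{2.59}(N+1)^L)$, with an absolute constant. Third, we reduce the problem of counting the solutions of a Boolean formula to TKF91 on a star tree (Proposition~\ref{prop:hard}). As a consequence, a high-precision algorithm saving a power of $N$ would speed up formula satisfiability exponentially, and one saving every power of $\log N$ would prove superpolynomial formula size lower bounds for NEXP.

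The first algorithm cuts the table into blocks of logarithmic side $b$, as in the Four Russians method for edit distance \cite{MP} and for hidden Markov models on a single sequence \cite{LMWZ}. That method alone gives nothing here. The boundary of a block holds real numbers, so its possible values cannot be tabulated. One can tabulate the matrix of the block, but it has about $b^{2L-2}$ entries, while the block has only $b^L$ cells. We overcome this by applying each matrix to many blocks at once. That such products cost little more than reading their input was shown by Lotti and Romani \cite{LR}. We prove the explicit version we need with a construction in the style of Cohn, Kleinberg, Szegedy and Umans \cite{CKSU}.

The second algorithm builds on the one-state recursion of \cite{LMSH}. We evaluate it one taxon at a time, in the spirit of Yates' method \cite{Yates}, and order the taxa by heavy paths \cite{ST}. Our reduction has the same aim as those of \cite{ABV,AHVW} for optimal alignment scores. Since a likelihood is a sum and not an optimum, it uses different tools: the Magnus expansion \cite{MKS}, and the simulation of gates by commutators, which goes back to Barrington \cite{Bar}. We do not assume the Strong Exponential Time Hypothesis, since a refutation of the Exponential Time Hypothesis itself has been announced \cite{ETH}. As in \cite{AHVW}, we reduce from formulas of arbitrary size and depth.

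\section{Formal description of the problem}

\subsection{Notation}

We mostly follow \cite{BC}. The phylogeny is a tree with root $\Omega$ and leaves $1,\dots,L$, where $L\ge2$, and $\pa(v)$ is the parent of a node $v$. Strings are over a finite alphabet $\Sigma$ with $|\Sigma|\ge2$, and $\hat\Sigma=\Sigma\cup\{\epsilon\}$. For a square matrix $A$, we write $\phi(A)$ for the top right entry and $A^*=\sum_{j\ge0}A^j$. If $(T_\sigma)$ is a family of matrices and $s=s_1\cdots s_n$ is a string, then $T_s=T_{s_1}\cdots T_{s_n}$.

Except in Section~\ref{sec:limits}, an arithmetic operation or comparison on real numbers has unit cost, as does an operation on a memory address. This is also how the bounds of \cite{LMSH,BC} are measured.

\subsection{Weighted automata and transducers}

A \emph{$k$-tape automaton} of size $K$ consists of a row vector $\mathbf u$, a column vector $\mathbf v$, and $K\times K$ matrices $M_e$, all nonnegative. A label $e$ is either $\epsilon$ or a pair $(l,\sigma)$, which stands for the letter $\sigma$ on tape $l$. The weight of $(s_1,\dots,s_k)$ is the sum of $\mathbf uM_{e_1}\cdots M_{e_n}\mathbf v$ over all label sequences that spell $s_l$ on tape $l$ for every $l$.

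A \emph{unary potential} is a one-tape automaton. A \emph{binary potential}, or transducer, is a two-tape automaton. Transducers that emit two letters in one transition, as in \cite{BC}, are brought to this form by splitting each such transition in two. This multiplies the size by at most $|\Sigma|+1$.

A string-valued factor graph (SFG) on the tree has a unary potential $w_\Omega$ at the root, a binary potential $w_{\pa(v),v}$ on each edge, and a unary potential $w_l$ at each leaf. Its normalizer is
\begin{equation}\label{eq:Z}
Z=\sum_{(s_v)}w_\Omega(s_\Omega)\prod_{v\ne\Omega}w_{\pa(v),v}(s_{\pa(v)},s_v)\prod_{l=1}^Lw_l(s_l),
\end{equation}
where the sum is over all assignments of strings to nodes. The leaves are \emph{observed} if $w_l(s)=\one[s=x_l]$ for strings $x_l=x_l(1)\cdots x_l(N_l)$. In that case a \emph{cell} is an element of $\prod_l\{0,\dots,N_l\}$, and $e_l$ denotes the $l$-th unit vector.

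\medskip
\noindent{\bf Problem description:} Given an SFG on a tree with $Z<\infty$, evaluate Equation~(\ref{eq:Z}).

\subsection{The TKF91 model}\label{sec:tkf}

The parameters are an insertion rate $\lambda>0$, a deletion rate $\mu>\lambda$, and a substitution rate matrix $Q$ with stationary distribution $\pi$. Put $\rho=\lambda/\mu$ and $\pi(s)=\prod_j\pi_{s_j}$. Each node $v$ carries a random string $X_v$, and $X_\Omega=s$ with probability $(1-\rho)\rho^{|s|}\pi(s)$. For a branch of length $t>0$, let $P_t=\exp(tQ)$ and
\begin{gather*}
\alpha=e^{-\mu t},\qquad
\eta=\frac{1-e^{(\lambda-\mu)t}}{1-\rho e^{(\lambda-\mu)t}},\qquad
\beta=\rho\eta,\\
R(\sigma,\sigma')=(1-\beta)\big(\alpha P_t(\sigma,\sigma')+(1-\alpha-\eta)\pi_{\sigma'}\big).
\end{gather*}
Here $1-\alpha-\eta\ge0$ is the probability that a residue dies but leaves descendants. Given a parent string $s_1\cdots s_n$, the child is a concatenation $Y_0Y_1\cdots Y_n$ of independent strings with the following laws \cite{TKF}:
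\begin{itemize}
\item $Y_0=y$ with probability $(1-\beta)\beta^{|y|}\pi(y)$;
\item for $j\ge1$, $Y_j$ is empty with probability $\eta$, and equals $\sigma'y$ with probability $R(s_j,\sigma')\beta^{|y|}\pi(y)$.
\end{itemize}
These distributions are given by potentials of bounded size, and with observed leaves $Z$ is the likelihood. We write $\beta_v,\eta_v,R_v$ for the quantities of the branch above $v$. When counting arithmetic operations, we regard them as part of the input.

\section{Background}

The potentials of a tree can be composed into a single automaton with one tape per leaf \cite{Holmes,WLPH}. We recall the argument in the form we need, using the usual filter for composing weighted transducers \cite{Mohri}.

\begin{lemma}\label{lem:forward}
Fix the tree, the alphabet and $c$. Consider an SFG with observed leaves and $Z<\infty$, whose root and edge potentials have size at most $c$. In $O(1)$ operations one can compute $\mathbf u$, $\mathbf v$ and matrices $M_{l,\sigma}$ of size $K=O(1)$ such that $Z=f(N_1,\dots,N_L)\mathbf v$, where $f(0)=\mathbf u$ and
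\begin{equation}\label{eq:forward}
f(i)=\sum_{l:\,i_l\ge1}f(i-e_l)\,M_{l,x_l(i_l)}\qquad(i\ne0).
\end{equation}
\end{lemma}

\begin{proof}
Let $w$ be a $k$-tape automaton and $w'$ a transducer. We build an automaton for the function $w(s_1,\dots,s_k)\,w'(s_j,s_{k+1})$. A state is a state of $w$, a state of $w'$, and a flag in $\{0,1\}$. Initial and final weights are multiplied, and the flag starts at $0$. There are three kinds of transitions:
\begin{enumerate}
\item a transition of $w$ that is not on tape $j$, allowed only while the flag is $0$;
\item a transition of $w'$ that is not on its first tape, which sets the flag to $1$;
\item a joint transition on the same letter of $s_j$, with the product of the two weights, which sets the flag to $0$.
\end{enumerate}
Two paths that agree on $s_j$ combine in exactly one way, because in each stretch without joint transitions $w$ must move before $w'$. The weights are therefore correct.

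Starting from $w_\Omega$, add the edges one by one in this way. Then sum out the internal nodes by relabelling their letters as $\epsilon$. We get an $L$-tape automaton of bounded size that gives weight $Z$ to $(x_1,\dots,x_L)$.

Compute $M_\epsilon^*$ over $[0,\infty]$, with $0\cdot\infty=0$, by the cubic-time closure algorithm of \cite{Lehmann}. Then $Z$ is a finite sum of terms $\mathbf uM_\epsilon^*M_{e_1}M_\epsilon^*\cdots M_{e_n}M_\epsilon^*\mathbf v$ in which no $e_j$ is $\epsilon$. Expand these terms into products of entries. Since $Z<\infty$, a product with an infinite factor also has a zero factor. We can thus replace the infinite entries of $M_\epsilon^*$ by zero without changing $Z$. Finally, replace $\mathbf u$ by $\mathbf uM_\epsilon^*$ and $M_{l,\sigma}$ by $M_{l,\sigma}M_\epsilon^*$. Equation~(\ref{eq:forward}) groups the label sequences by their last label.
\end{proof}

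\section{Indexed matrices for TKF91}\label{sec:indexed}

For TKF91, a single number per cell is enough \cite{LMSH}. In this section we derive a recursion of this kind in a nested form, which resembles Felsenstein's recursion \cite{Fel} with matrices in place of numbers.

We index rows and columns by the cells, in lexicographic order. Let $S_{l,\sigma}(i,j)=1$ if $j=i+e_l$ and $x_l(j_l)=\sigma$, and let the other entries be zero. These matrices are strictly upper triangular. Matrices of different leaves commute, because they act on different coordinates. For all strings $y_1,\dots,y_L$,
\begin{equation}\label{eq:indicator}
\phi(S_{1,y_1}\cdots S_{L,y_L})=\one[y_l=x_l\text{ for all }l].
\end{equation}
Every matrix $A$ in the algebra generated by $I$ and the $S_{l,\sigma}$ is upper triangular with a constant diagonal. We denote the diagonal value by $\chi(A)$. The map $\chi$ is linear and multiplicative.

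We define indexed matrices $(H_{v,\hat\sigma})_{\hat\sigma\in\hat\Sigma}$ from the leaves up. At a leaf, $H_{l,\epsilon}=I$ and $H_{l,\sigma}=S_{l,\sigma}$. Along the branch above $v$, we set
\begin{equation}\label{eq:edge}
H'_{v,\epsilon}=H_{v,\epsilon}-\beta_v\sum_\sigma\pi_\sigma H_{v,\sigma},\qquad
H'_{v,\sigma}=\eta_vH'_{v,\epsilon}+\sum_{\sigma'}R_v(\sigma,\sigma')H_{v,\sigma'}.
\end{equation}
At a node $v$ with children $v_1,\dots,v_d$, we set
\begin{equation}\label{eq:node}
H_{v,\hat\sigma}=H'_{v_1,\hat\sigma}\cdots H'_{v_d,\hat\sigma}.
\end{equation}
The order of the children is immaterial, since their matrices commute.

\begin{proposition}\label{prop:onestate}
The matrix $G=H_{\Omega,\epsilon}-\rho\sum_\sigma\pi_\sigma H_{\Omega,\sigma}$ is invertible, and the TKF91 likelihood is
\[
Z=(1-\rho)\Big(\prod_{v\ne\Omega}(1-\beta_v)\Big)\,\phi(G^{-1}).
\]
\end{proposition}

\begin{proof}
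Consider the product of the matrices $S_{l,X_l}$ over the leaves $l$ of the subtree rooted at $v$. Let $W_v(s)$ be its expectation given $X_v=s$, and $W'_v(s)$ its expectation given $X_{\pa(v)}=s$.

Say that a family $(H_{\hat\sigma})$ \emph{represents} $W$ with constant $C$ if $H_\epsilon$ is invertible, the matrices $T_\sigma=H_\sigma H_\epsilon^{-1}$ are nonnegative with $\chi(T_\sigma)\le1$, and $W(s)=CH_\epsilon^{-1}T_s$ for every string $s$. We show by induction that $H_v$ represents $W_v$ and that $H'_v$ represents $W'_v$.

At a leaf, $H_l$ represents $W_l$ with constant $1$. At an internal node, conditional independence gives $W_v(s)=\prod_jW'_{v_j}(s)$. Matrices of different children commute, so the family (\ref{eq:node}) represents $W_v$, and the constants multiply.

For a branch, we drop the index $v$ and put $\bar T=\sum_\sigma\pi_\sigma T_\sigma$. The spectral radius of $\beta\bar T$ is $\beta\chi(\bar T)<1$. Hence $H'_\epsilon=(I-\beta\bar T)H_\epsilon$ is invertible, with inverse $H_\epsilon^{-1}(\beta\bar T)^*$. By the laws in Section~\ref{sec:tkf}, $\E[T_{Y_0}]=(1-\beta)(\beta\bar T)^*$ and, for $j\ge1$,
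\[
\E[T_{Y_j}]=\eta I+\sum_{\sigma'}R(s_j,\sigma')\,T_{\sigma'}(\beta\bar T)^*=H'_{s_j}(H'_\epsilon)^{-1}=:T'_{s_j}.
\]
The left side shows that $T'_{s_j}$ is nonnegative with $\chi(T'_{s_j})\le1$. By independence,
\[
W'(s)=CH_\epsilon^{-1}\,\E[T_{Y_0}]\,\E[T_{Y_1}]\cdots\E[T_{Y_n}]=C(1-\beta)(H'_\epsilon)^{-1}T'_s.
\]
This completes the induction, and the constant at the root is $C=\prod_{v\ne\Omega}(1-\beta_v)$.

At the root, $G=(I-\rho\bar T)H_\epsilon$ is invertible since $\rho<1$. We get
$\E[W_\Omega(X_\Omega)]=C(1-\rho)H_\epsilon^{-1}(\rho\bar T)^*=C(1-\rho)G^{-1}$.
It remains to apply $\phi$ and use Equation~(\ref{eq:indicator}).
\end{proof}

When $G$ is expanded, each cell depends on up to $2^L-1$ earlier cells. Our algorithm will not expand it.

\section{Operations on matrices}

This section provides the two operations that our algorithms use: multiplying many vectors by one matrix, and solving a triangular system whose matrix is given by a short program.

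\subsection{Products in batches}

\begin{lemma}\label{lem:batch}
For every $m\ge2$ there is an integer $J$, with $\log J\le2^{O(\sqrt{\log m})}$, such that any $J$ row vectors can be multiplied by any real $m\times m$ matrix in $Jm\,2^{O(\sqrt{\log m})}$ operations.
\end{lemma}

\begin{proof}
Let $p=\lceil\sqrt{\log_2m}\,\rceil+1$ and $q=2^p$. Let $k$ be the least integer with $m':=(q-1)^k\ge m$. Then $k\le p$ and $m'\le qm$. Pad the matrix $A$ and the vectors with zeros to dimension $m'$.

Let $V=\mathbb F_2^p$ and $V^\times=V\setminus\{0\}$. An element of the group $\mathcal H=(V\times V)^q$ has $q$ positions, each holding a pair. A \emph{context} $z$ consists of a position $j$ and, at each of the other positions, a pair from $V^\times\times V^\times$. We write $[z;a,a']$ for the element of $\mathcal H$ obtained by putting $(a,a')$ at position $j$. The map $(z,a)\mapsto[z;a,0]$ is injective, since $j$ is the only position whose second coordinate is zero.

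Call an element of $\mathcal H$ \emph{simple} if one position holds a pair from $V^\times\times V^\times$ and all the others hold $(0,0)$. For $a,a'\in V^\times$, we claim that
\begin{equation}\label{eq:simple}
[z;a,0]+[z';0,a']\ \text{ is simple if and only if }\ z=z',
\end{equation}
and that its nonzero pair is then $(a,a')$. Let $j,j'$ be the positions of $z,z'$. If $j\ne j'$, the sum has a nonzero second coordinate at $j$ and a nonzero first coordinate at $j'$, so it is not simple. If $j=j'$, the sum holds $(a,a')$ at $j$, and it vanishes elsewhere exactly when $z=z'$. This proves the claim.

Index the rows and columns of $A$ by $(V^\times)^k$. Index the vectors $f_{\mathbf z}$ by $k$-tuples of contexts, so that $J=(q(q-1)^{2q-2})^k$. We define two functions on $\mathcal H^k$, applying the bracket notation to each component. Let $g_1([\mathbf z;\mathbf a,0])=f_{\mathbf z}(\mathbf a)$ for $\mathbf a\in(V^\times)^k$. Let $g_2(h)=A(\mathbf a,\mathbf a')$ if all $k$ components of $h$ are simple, with nonzero pairs $(a_1,a'_1),\dots,(a_k,a'_k)$. Both functions are zero elsewhere. By (\ref{eq:simple}), their convolution satisfies
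\[
(g_1*g_2)([\mathbf z;0,\mathbf a'])=\sum_hg_1(h)\,g_2(h+[\mathbf z;0,\mathbf a'])=\sum_{\mathbf a}f_{\mathbf z}(\mathbf a)A(\mathbf a,\mathbf a').
\]
One convolution thus gives all $J$ products. Filling the arrays and convolving them with three fast Walsh--Hadamard transforms takes $O(|\mathcal H^k|\log|\mathcal H^k|)$ operations. Finally, since $(1-1/q)^q\ge1/4$,
\[
|\mathcal H^k|=\Big(\frac q{q-1}\Big)^{(2q-1)k}Jm'\le16^kq\,Jm,
\qquad
\log_2J\le\log_2|\mathcal H^k|=2qpk.
\]
Both bounds follow from $k\le p=O(\sqrt{\log m})$.
\end{proof}

\subsection{Triangular systems given by programs}

A \emph{shift program} works on registers, each holding a row vector indexed by the cells. The first register holds the input. Each instruction creates a new register, either as a linear combination of two earlier ones with scalar coefficients, or by multiplying an earlier one on the right by some $S_{l,\sigma}$.

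\begin{lemma}\label{lem:solve}
If $G$ is invertible and a shift program with $n\ge L$ instructions computes $f\mapsto fG$, then $\phi(G^{-1})$ can be computed in $O\big(n\prod_l(N_l+1)\big)$ operations.
\end{lemma}

\begin{proof}
Let $f$ solve $fG=(1,0,\dots,0)$, so that $\phi(G^{-1})$ is the last entry of $f$. We determine all the registers of the program on input $f$, one cell at a time in lexicographic order.

For any register $g$, entry $i$ of $gS_{l,\sigma}$ is either zero or $g(i-e_l)$, and the latter is already known when we reach $i$. A trial value $\xi$ for $f(i)$ therefore determines entry $i$ of every register in $O(n)$ operations. The resulting entry of the output is $\chi(G)\xi+z$, where $z$ does not depend on $\xi$. Run the instructions with $\xi=0$ to find $z$, set $f(i)=(\one[i=0]-z)/\chi(G)$, and run them again with this value. The number $\chi(G)\ne0$ is found at the start, by running the instructions at the cell $0$ with $\xi=1$.
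\end{proof}

\section{Complexity analysis}

We first fix the tree and let the sequences grow, for general potentials. We then let the number of taxa grow as well, for TKF91. The section ends with the obstacles to larger savings.

\subsection{Banded SFGs}

\begin{definition}
A unary potential with states $1,\dots,n$, start state $1$ and stop state $n$ is \emph{$B$-banded} if $M_{\hat\sigma}(j,j')=0$ unless $0\le j'-j\le B$, and its nonzero entries take at most $B$ distinct values.
\end{definition}

Banded potentials are triangular in the sense of \cite{BC}. An observed string is $1$-banded, and so is a string with ambiguity codes. A read with quality scores from a fixed finite scale is $B$-banded for a constant $B$. Our main result puts no condition on the shape of the tree or on the structure of the other potentials.

\begin{proposition}\label{prop:main}
Fix a tree with $L\ge2$ leaves, an alphabet, and integers $c$ and $B$. Consider an SFG with $Z<\infty$, whose root and edge potentials have size at most $c$ and whose leaf potentials are $B$-banded of size at most $N$. Then $Z$ can be computed exactly, by a deterministic algorithm, in
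\[
\frac{N^L}{\log N}\;2^{O(\sqrt{\log\log N})}=\frac{N^L}{(\log N)^{1-o(1)}}
\]
operations.
\end{proposition}

We need one more lemma, which turns a banded leaf into an observed one.

\begin{lemma}\label{lem:banded}
Let $w$ be a $B$-banded potential of size $n$. In $O(n)$ operations one can find a string $y$ of length $n$ over an alphabet $\Gamma$, and a transducer $w'$, such that $w(s)=w'(s,y)$ for all $s$. The sizes of $\Gamma$ and $w'$ are bounded in terms of $B$ and $|\Sigma|$.
\end{lemma}

\begin{proof}
For $0\le d\le B$, put $g_j(\hat\sigma,d)=M_{\hat\sigma}(j,j+d)$, with value zero if $j+d>n$. The set $\Gamma$ of distinct arrays $g_j$ has bounded size. Let $y=g_1\cdots g_n$.

The states of $w'$ are the elements of $\Gamma$, which are final, and counters $1,\dots,B$. The start state is the counter $1$. From a counter $d$, the transducer reads a letter $g\in\Gamma$ on its second tape with weight one. It moves to $d-1$ if $d\ge2$, and to $g$ if $d=1$. From a state $g$, it emits $\hat\sigma$ on its first tape with weight $g(\hat\sigma,d)$. It stays at $g$ if $d=0$, and moves to the counter $d$ otherwise.

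Being in a state of $\Gamma$ after reading $j$ letters of $y$ corresponds to being in state $j$ of $w$. This gives a bijection between accepting paths that preserves weights and emissions.
\end{proof}

We now turn to the proof of Proposition~\ref{prop:main}.

\begin{proof}
Attach below each leaf an edge carrying the transducer of Lemma~\ref{lem:banded}, and enlarge the alphabet. This leaves $Z$ unchanged, so we may assume that the leaves are observed strings of length at most $N$. By Lemma~\ref{lem:forward}, it is enough to compute $f(N_1,\dots,N_L)$. For $N$ large, set
\[
b=\Big\lfloor\frac{\log N}{2L\log|\Sigma|}\Big\rfloor,\qquad
n=\Big\lceil\frac{N+1}b\Big\rceil,\qquad m=KLb^{L-1}.
\]
Extend each $x_l$ arbitrarily to the positions $0,\dots,nb-1$. Extend $f$ to $\{0,\dots,nb-1\}^L$ by Equation~(\ref{eq:forward}), and put $f(i)=0$ if $i$ has a negative coordinate. The values at the original cells do not change.

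For $I\in\{0,\dots,n-1\}^L$, \emph{block} $I$ is the set $bI+\{0,\dots,b-1\}^L$. We attach three objects to it.
\begin{itemize}
\item Its \emph{type} is the tuple of the $L$ substrings $x_l(bI_l)\cdots x_l(bI_l+b-1)$.
\item Its \emph{input} has $L$ parts. Part $l$ lists $f(i-e_l)$ for the cells $i$ of the block with $i_l=bI_l$.
\item Its \emph{output} has $L$ parts. Part $l$ lists $f(i)$ for the cells $i$ of the block with $i_l=bI_l+b-1$.
\end{itemize}
The input and the output are rows of $m$ numbers. Part $l$ of the input is part $l$ of the output of block $I-e_l$, or is zero if $I_l=0$.

Inside a block $I\ne0$, Equation~(\ref{eq:forward}) is linear and involves only the input and the letters of the type. The output is therefore the input multiplied by an $m\times m$ matrix that depends only on the type. There are at most $|\Sigma|^{bL}\le\sqrt N$ types. We compute the matrix of each type by running the recursion on the $m$ unit inputs, at a total cost of $N^{1/2+o(1)}$.

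We fill block $0$ directly. We treat the other blocks in increasing order of their \emph{level} $I_1+\dots+I_L$, which is less than $Ln$. When a level is reached, all its inputs are available from the previous level. We group its blocks by type, pad each group with zero vectors to a multiple of the batch size $J$, and obtain the outputs from Lemma~\ref{lem:batch}. At the end, we fill the block containing $(N_1,\dots,N_L)$ directly from its input.

Each pair of a level and a type produces at most one incomplete batch. There are thus at most $n^L/J+Ln\sqrt N$ batches, and they cost
\[
\big(n^L+Ln\sqrt N\,J\big)\,m\,2^{O(\sqrt{\log m})}
\]
operations. This bound also covers grouping and copying. Since $\log m=O(\log\log N)$, we have $\log J\le2^{O(\sqrt{\log\log N})}=o(\log N)$. Hence $Ln\sqrt N\,J=N^{3/2+o(1)}=o(n^L)$, using $L\ge2$. The result follows from $n^Lm=O(N^L/b)$.
\end{proof}

\subsection{TKF91 with many taxa}

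In Proposition~\ref{prop:main}, the implied constants depend on $L$. For TKF91, we now give a bound that is uniform in $L$.

\begin{proposition}\label{prop:tkf}
On any tree with $L$ leaves whose internal nodes have at least two children, the TKF91 likelihood of strings of lengths $N_1,\dots,N_L$ can be computed exactly in
\[
O\Big(|\Sigma|^2\,L^{\log_2(|\Sigma|+2)}\prod_{l=1}^L(N_l+1)\Big)
\]
operations. On a star tree, $O\big(|\Sigma|^3L\prod_l(N_l+1)\big)$ operations suffice. The implied constants are absolute.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:onestate} and Lemma~\ref{lem:solve}, we only need a short shift program for $G$. Let $r=|\Sigma|+1$ and $p=\log_2(r+1)$. Let $L_v$ be the number of leaves of the subtree rooted at $v$.

For each node $v$, we build a program that maps $f$ to the $r$ vectors $fH_{v,\hat\sigma}$. At a leaf this takes $r-1$ instructions. By Equation~(\ref{eq:edge}), another $O(r^2)$ instructions give the vectors $fH'_{v,\hat\sigma}$, or give $fG$ if $v$ is the root. We include these instructions in the program of $v$.

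At an internal node, order the children so that $L_{v_1}$ is largest. Run the program of $v_1$ once, which gives $fH'_{v_1,\hat\sigma}$ for all $\hat\sigma$. For each $\hat\sigma$, pass this vector through the programs of $v_2,\dots,v_d$ in turn, keeping only the output with index $\hat\sigma$ each time. By Equation~(\ref{eq:node}), the result is $fH_{v,\hat\sigma}$.

The program of $v$ has $O(r^2n_v)$ instructions, where $n_v=1$ at a leaf and
\[
n_v=1+n_{v_1}+r\sum_{j\ge2}n_{v_j}
\]
at an internal node. For a star tree, $n_\Omega=O(rL)$. In general, we claim that $n_v\le2L_v^p-1$. For $x\ge y>0$, the difference $(x+y)^p-x^p$ increases with $x$, so it is at least $(2^p-1)y^p=ry^p$. Adding the children one at a time gives $L_{v_1}^p+r\sum_{j\ge2}L_{v_j}^p\le L_v^p$. By induction, $n_v\le2L_v^p-r(d-1)\le2L_v^p-1$, as claimed.
\end{proof}

For nucleotides, the exponent of $L$ is $\log_26<2.59$.

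\subsection{Limits to further savings}\label{sec:limits}

In this section, time is measured in bit operations. We consider TKF91 on a star tree with equal branch lengths, $|\Sigma|=4$, and Jukes--Cantor substitutions of total rate one, so that $\pi_\sigma=1/4$. The \emph{star problem} has as input integers $N$ and $k$ (in unary), $L$ strings of length at most $N$, and rationals $\lambda,\mu,t$ of at most $k$ bits. Its output is the likelihood, in floating point, with relative error at most $2^{-k}$.

\begin{proposition}\label{prop:hard}
Let $F$ be a Boolean formula of size $|F|$ in $\nu\le|F|$ variables, and let $2\le L\le\nu$. The number $\#F$ of satisfying assignments can be computed deterministically, in time $2^{\nu/L}|F|^{O(1)}$, from the answers to $|F|^{O(1)}$ instances of the star problem. Each instance has $L$ leaves, $2^{\nu/L}\le N\le2^{\nu/L}|F|^{O(1)}$ and $k\le|F|^{O(1)}$. The implied constants are absolute.
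\end{proposition}

The proof uses \emph{words} in the letters $\sigma\in\Sigma$ and their formal inverses. The Magnus expansion $\mathcal M(g)$ of a word $g$ is the power series in noncommuting variables obtained by replacing $\sigma^{\pm1}$ by $(1+\sigma)^{\pm1}$. For an ordinary string $x$, the coefficient of $u$ in $\mathcal M(x)$ is $\binom xu$, the number of occurrences of $u$ as a subsequence of $x$.

For $D\ge1$, we say that $g$ has \emph{leading term} $p$ in degree $D$ if $p$ is homogeneous of degree $D$ (possibly zero) and $\mathcal M(g)-1-p$ has only terms of degree greater than $D$. In a given degree, concatenation adds leading terms and inversion changes their sign. For the commutator $[g,g']=gg'g^{-1}g'^{-1}$, put $A=\mathcal M(g)-1$ and $A'=\mathcal M(g')-1$. Then
\[
\mathcal M([g,g'])-1=(AA'-A'A)\,\mathcal M(g^{-1}g'^{-1}).
\]
So if $g,g'$ have leading terms $p,q$ in degrees $D,D'$, then $[g,g']$ has leading term $pq-qp$ in degree $D+D'$. When $D=D'$, the word $g\diamond g'=[[g,g'],g]$ therefore has leading term
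\[
p\diamond q=2pqp-ppq-qpp
\]
in degree $3D$. Its length is at most $10\max(|g|,|g'|)$.

We write $p(s)$ for the coefficient of $s$ in $p$, and $\|p\|_1=\sum_s|p(s)|$. For polynomials of the same degree, we use the multilinear form
\[
\langle p_l\rangle_l=\sum_s\prod_{l=1}^Lp_l(s).
\]
Let $\gamma=2^L+2(-1)^L>0$. Suppose that all $p_l$ are supported on $U$ and all $q_l$ on $U'$, where $U,U'\subset\Sigma^D$ are disjoint. The three terms of $p_l\diamond q_l$ are then supported on the disjoint sets $UU'U$, $UUU'$ and $U'UU$. Summing over each set separately gives
\begin{equation}\label{eq:and}
\langle p_l\diamond q_l\rangle_l=\gamma\,\langle p_l\rangle_l^2\,\langle q_l\rangle_l.
\end{equation}

Split the variables into $L$ groups of size at most $\lceil\nu/L\rceil$, and let $z_l$ denote an assignment to group $l$. Call a formula \emph{regular of depth $h$} if it is a perfect binary tree of NAND gates of depth $h$, with literals or constants at its leaves. The next lemma encodes such a formula by $L$ words, each depending on only one group.

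\begin{lemma}\label{lem:gadget}
Let $D=3^h$. There are disjoint sets $U_{h,i}\subset\Sigma^D$, for $i\in\mathbb Z/4$, with the following property. For every regular formula $F$ of depth $h$ and all $i,l,z_l$, one can construct a word $g_l^{F,i}(z_l)$ of length at most $20^h$ with a leading term $p_l^{F,i}(z_l)$ in degree $D$. This term is supported on $U_{h,i}$, has norm at most $8^{(D-1)/2}$, and satisfies
\[
\big\langle p_l^{F,i}(z_l)\big\rangle_l=\gamma^{(D-1)/2}\,F(z_1,\dots,z_L).
\]
\end{lemma}

\begin{proof}
For $h=0$, write $\Sigma=\{\sigma_0,\dots,\sigma_3\}$ and let $U_{0,i}=\{\sigma_i\}$. The formula depends only on one group $l_0$; for a constant, take $l_0=1$. Let the word for $l_0$ be $\sigma_i$ if $F$ is true and empty otherwise. Let all the other words be $\sigma_i$.

For the inductive step, let $U_{h+1,i}$ consist of the concatenations, in any order, of two strings of $U_{h,i}$ and one string of $U_{h,i+1}\cup U_{h,i+2}$. These four sets are disjoint. Let $F=\mathrm{NAND}(F',F'')$, and let $\top$ be a regular formula of depth $h$ that is always true. Omitting $z_l$, put
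\[
g_l^{F,i}=\big(g_l^{\top,i}\diamond g_l^{\top,i+1}\big)\,\big(g_l^{F',i}\diamond g_l^{F'',i+2}\big)^{\pm1},
\]
with exponent $-1$ for $l=1$ and $+1$ for the other leaves. The leading terms of the two factors are supported on disjoint parts of $U_{h+1,i}$. By Equation~(\ref{eq:and}), the form equals
\[
\gamma\cdot\gamma^{3(D-1)/2}\big(1-(F')^2F''\big)=\gamma^{(3D-1)/2}F.
\]
The length is at most $20\cdot20^h$. The norm is at most $8\cdot8^{3(D-1)/2}=8^{(3D-1)/2}$.
\end{proof}

To prove Proposition~\ref{prop:hard}, we remove the inverse letters by extrapolation and choose rates under which the likelihood isolates the multilinear form.

\begin{proof}
\emph{The strings.} By Spira's theorem \cite{Spira}, $F$ can be converted in polynomial time into an equivalent formula of depth $O(\log|F|)$. Rewrite its gates with NAND, and extend shallow leaves using $z=\mathrm{NAND}(\neg z,\neg z)$. We may thus assume that $F$ is regular of depth $h$, where $h$ is at most a constant times the logarithm of the original size $|F|$. Let $D=3^h$ and $N=2^{\lceil\nu/L\rceil}20^hLD$.

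Let $g_l$ be the concatenation of the words $g_l^{F,0}(z_l)$ over all $z_l$. Its leading term in degree $D$ is $p_l=\sum_{z_l}p_l^{F,0}(z_l)$. By Lemma~\ref{lem:gadget} and multilinearity,
\begin{equation}\label{eq:count}
\langle p_l\rangle_l=\gamma^{(D-1)/2}\,\#F,\qquad\|p_l\|_1\le3^DN.
\end{equation}
For $m=0,\dots,LD$, let $x_l^{(m)}$ be the string obtained from $g_l$ by replacing each $\sigma^{-1}$ by $\sigma^m$. Its length is at most $N$. Since $(1+\sigma)^m=\sum_j\binom mj\sigma^j$, the number $\binom{x_l^{(m)}}u$ is a polynomial in $m$ of degree at most $|u|$. The value of this polynomial at $m=-1$ is the coefficient of $u$ in $\mathcal M(g_l)$. This value is $1$ if $u$ is empty, $0$ if $0<|u|<D$, and $p_l(u)$ if $|u|=D$.

\emph{The rates.} Let $\Lambda=N^{CLD}$, where $C$ is a large absolute integer constant. The implied constants in the error bounds below do not depend on $C$. Set $\lambda=1$ and $\mu=\Lambda^{2L}$, so that $\rho=\Lambda^{-2L}$. Set $t=\rho\xi$, where $\xi$ is an integer with $\rho\Lambda\le e^{-\xi}\le4\rho\Lambda$. Then $\alpha=e^{-\xi}$ and $t\le\rho\ln(1/\rho)\le\sqrt\rho\le1/\Lambda$. Define
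\[
\delta=\frac{4(1-\beta)\alpha}\beta,\qquad
\kappa(\sigma,\sigma')=P_t(\sigma,\sigma')+\frac{1-\alpha-\eta}{4\alpha},
\]
so that $R=(\beta/4)\,\delta\kappa$. The definition of $\eta$ gives $\eta\ge1-\alpha e^t$. Hence $1/2\le\eta\le1$ and $0\le1-\alpha-\eta\le\alpha(e^t-1)$. The entries of $P_t-I$ are at most $t$ in absolute value. It follows that
\begin{equation}\label{eq:params}
2\Lambda\le\delta\le32\Lambda,\qquad
\big|\kappa(\sigma,\sigma')-\one[\sigma=\sigma']\big|\le2/\Lambda,\qquad 0\le\kappa\le2.
\end{equation}

\emph{The likelihood.} A decomposition $x=Y_0Y_1\cdots Y_{|s|}$ is determined by the set of indices $a\ge1$ for which $Y_a$ is nonempty, together with the positions of $x$ where these strings begin. A parent $s$ therefore produces $x$ with probability $(1-\beta)(\beta/4)^{|x|}\Phi(s,x)$, where
\[
\Phi(s,x)=\sum_{j=0}^{|s|}\eta^{|s|-j}\delta^j\sum_{u,u'\in\Sigma^j}\binom su\binom x{u'}\prod_{a=1}^j\kappa(u_a,u'_a).
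\]
Dividing the likelihood of $(x_1^{(m)},\dots,x_L^{(m)})$ by $(1-\rho)\prod_l(1-\beta)(\beta/4)^{|x_l^{(m)}|}$, we obtain
\[
\Psi(m)=\sum_s(\rho/4)^{|s|}\prod_{l=1}^L\Phi\big(s,x_l^{(m)}\big).
\]
For $|x|\le N$, we have $\Phi(s,x)\le(1+2N\delta)^{|s|}\le(3N\delta)^{|s|}$. The strings $s$ of length $j$ thus contribute at most $\zeta^j$ to $\Psi(m)$, where
\[
\zeta=\rho(3N\delta)^L\le(96N/\Lambda)^L\le96N/\Lambda\le1/2.
\]
In particular, $\Psi(m)\le2$. Let $\Psi_D(m)$ be the part of the sum with $|s|\le D$, and let $\Delta=(\rho\delta^L/4)^D$. Then
\begin{equation}\label{eq:tail}
0\le\frac{\Psi(m)-\Psi_D(m)}\Delta\le\frac{2\zeta^{D+1}}\Delta=2\big(4(3N)^L\big)^D\zeta\le\frac{N^{O(LD)}}\Lambda.
\end{equation}

\emph{Extrapolation.} The function $\Psi_D$ is a polynomial in $m$ of degree at most $LD$. Its finite difference of order $LD+1$ vanishes, which gives
\begin{equation}\label{eq:extrapolate}
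\Psi_D(-1)=\sum_{m=0}^{LD}(-1)^m\binom{LD+1}{m+1}\Psi_D(m).
\end{equation}
At $m=-1$, only the terms $j=0$ and $j=D$ of $\Phi$ remain. Therefore
\[
\Psi_D(-1)=\sum_{j<D}(\rho\eta^L)^j+\Delta\,\langle\tilde p_l\rangle_l,
\qquad
\tilde p_l(s)=\Big(\frac\eta\delta\Big)^D+\sum_{u\in\Sigma^D}p_l(u)\prod_{a=1}^D\kappa(s_a,u_a).
\]
By (\ref{eq:params}), changing one factor at a time, $\prod_a\kappa(s_a,u_a)$ is within $D2^D/\Lambda$ of $\one[s=u]$. Together with (\ref{eq:count}), this gives $|\tilde p_l(s)-p_l(s)|\le N^{O(D)}/\Lambda$, and both coefficients are at most $N^{O(D)}$ in absolute value. Changing one factor at a time again, and summing over the $4^D$ strings $s$, we find that $\langle\tilde p_l\rangle_l$ is within $N^{O(LD)}/\Lambda$ of $\langle p_l\rangle_l$.

The absolute values of the coefficients in (\ref{eq:extrapolate}) sum to less than $2^{LD+1}$. Combining this with (\ref{eq:count}) and (\ref{eq:tail}), we get
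\[
\left|\frac1\Delta\Bigg(\sum_{m=0}^{LD}(-1)^m\binom{LD+1}{m+1}\Psi(m)-\sum_{j<D}(\rho\eta^L)^j\Bigg)-\gamma^{(D-1)/2}\,\#F\right|
\le\frac{N^{O(LD)}}\Lambda\le\frac18
\]
when $C$ is large enough.

Finally, $\Delta\ge\rho^D=\Lambda^{-2LD}$ and $\Psi(m)\le2$. Relative errors of $\Lambda^{-3LD}$ in the $LD+1$ likelihoods therefore change the expression by at most $4(2/\Lambda)^{LD}\le1/8$. Thus $k=O(L^2D^2\log N)$ suffices, and it also bounds the lengths of the parameters. The other quantities in the expression are elementary functions of the parameters, and can be evaluated in floating point to the required precision in time $|F|^{O(1)}$. Rounding gives the integer $\gamma^{(D-1)/2}\#F$, and hence $\#F$.
\end{proof}

\begin{corollary}\label{cor:hard}
When $L$ is part of the input, the star problem is \#P-hard under polynomial-time Turing reductions. Moreover, the following statements hold for each fixed $L\ge2$.
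\begin{enumerate}
\item If the star problem can be solved in time $N^{L-\varepsilon}k^{O(1)}$ for some $0<\varepsilon\le1$, then $\#F$ can be computed in time $2^{(1-\varepsilon/L)\nu}|F|^{O(1)}$ for all Boolean formulas $F$.
\item If, for every constant $a$, the instances with $k\le\log^aN$ can be solved in deterministic time $O(N^L/\log^aN)$, then NEXP does not have formulas of polynomial size.
\end{enumerate}
\end{corollary}

\begin{proof}
Taking $L=\nu$ in Proposition~\ref{prop:hard} gives a polynomial-time reduction from \#SAT. Item~1 follows by substituting the bounds on $N$ and $k$. For item~2, note that $\log N=\Omega(\nu)$. The hypothesis then lets us decide the satisfiability of formulas of size $\nu^{a_1}$ in time $O(2^\nu/\nu^{a_2})$, for all constants $a_1,a_2$. Williams \cite{Williams} showed that such algorithms imply that NEXP does not have formulas of polynomial size; see also \cite{AHVW}.
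\end{proof}

To our knowledge, the conclusions of both items are open.

\section{Discussion}

Neither factor of the bound $2^LN^L$ for TKF91 is forced by the problem. The factor $2^L$ disappears when the matrix $G$ is kept in nested form. The factor $N^L$ can be reduced for every model built from transducers, because a long string over a finite alphabet must repeat its short substrings. Both improvements rely on the matrix point of view advocated in \cite{BC}.

The results have limitations. Both algorithms use subtraction, and we have counted arithmetic operations without analyzing rounding errors. The saving in Proposition~\ref{prop:main} is asymptotic, and we do not expect it to appear at the sequence lengths met in practice. That proposition covers observed sequences, but not triangular leaves with unbounded bandwidth or with an unbounded number of distinct weights. It would be interesting to know whether $o(N^L)$ operations suffice for all sparse triangular leaves.

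Corollary~\ref{cor:hard} leaves room for saving a larger fixed power of $\log N$. This would need a new idea, since the boundaries of our blocks already hold about $N^L/\log N$ numbers. The corollary also relies on high precision and on rates that depend on the instance. It says nothing against fast approximation at fixed rates, which is the setting of most Monte Carlo methods for phylogenies.

{\footnotesize
\begin{thebibliography}{99}

\bibitem{ABV} A.~Abboud, A.~Backurs, and V.~Vassilevska Williams. Tight hardness results for LCS and other sequence similarity measures. In \emph{Proc.\ FOCS}, 2015.

\bibitem{AHVW} A.~Abboud, T.~D. Hansen, V.~Vassilevska Williams, and R.~Williams. Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made. In \emph{Proc.\ STOC}, 2016.

\bibitem{Bar} D.~A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC$^1$. \emph{J. Comput. Syst. Sci.}, 38, 1989.

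\bibitem{BC} A.~Bouchard-C\^ot\'e. A note on probabilistic models over strings: the linear algebra approach. arXiv:1301.5054, 2013.

\bibitem{CKSU} H.~Cohn, R.~Kleinberg, B.~Szegedy, and C.~Umans. Group-theoretic algorithms for matrix multiplication. In \emph{Proc.\ FOCS}, 2005.

\bibitem{Fel} J.~Felsenstein. Evolutionary trees from DNA sequences: a maximum likelihood approach. \emph{J. Mol. Evol.}, 17, 1981.

\bibitem{Hein} J.~Hein. An algorithm for statistical alignment of sequences related by a binary tree. In \emph{Pacific Symposium on Biocomputing}, 2001.

\bibitem{HJP} J.~Hein, J.~L. Jensen, and C.~N.~S. Pedersen. Recursions for statistical multiple alignment. \emph{Proc. Natl. Acad. Sci. USA}, 100, 2003.

\bibitem{Holmes} I.~Holmes. Using guide trees to construct multiple-sequence evolutionary HMMs. \emph{Bioinformatics}, 19 (Suppl.~1), 2003.

\bibitem{Lehmann} D.~J. Lehmann. Algebraic structures for transitive closure. \emph{Theoret. Comput. Sci.}, 4, 1977.

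\bibitem{LMWZ} Y.~Lifshits, S.~Mozes, O.~Weimann, and M.~Ziv-Ukelson. Speeding up HMM decoding and training by exploiting sequence repetitions. \emph{Algorithmica}, 54, 2009.

\bibitem{LR} G.~Lotti and F.~Romani. On the asymptotic complexity of rectangular matrix multiplication. \emph{Theoret. Comput. Sci.}, 23, 1983.

\bibitem{LMSH} G.~A. Lunter, I.~Mikl\'os, Y.~S. Song, and J.~Hein. An efficient algorithm for statistical multiple alignment on arbitrary phylogenetic trees. \emph{J. Comput. Biol.}, 10, 2003.

\bibitem{MKS} W.~Magnus, A.~Karrass, and D.~Solitar. \emph{Combinatorial Group Theory}. Interscience, 1966.

\bibitem{MP} W.~J. Masek and M.~S. Paterson. A faster algorithm computing string edit distances. \emph{J. Comput. Syst. Sci.}, 20, 1980.

\bibitem{Mohri} M.~Mohri. Weighted automata algorithms. In \emph{Handbook of Weighted Automata}. Springer, 2009.

\bibitem{MGA} M.~Mrzik, M.~Gil, and M.~Anisimova. Toward scalable and coherent statistical inference of evolutionary history with indels. arXiv:2612.04215, 2026.

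\bibitem{ETH} OpenAI. The exponential time hypothesis is false. Preprint, github.com/openai/math, October 2026.

\bibitem{RS} B.~D. Redelings and M.~A. Suchard. Joint Bayesian estimation of alignment and phylogeny. \emph{Syst. Biol.}, 54, 2005.

\bibitem{ST} D.~D. Sleator and R.~E. Tarjan. A data structure for dynamic trees. \emph{J. Comput. Syst. Sci.}, 26, 1983.

\bibitem{Spira} P.~M. Spira. On time-hardware complexity tradeoffs for Boolean functions. In \emph{Proc.\ 4th Hawaii Symposium on System Sciences}, 1971.

\bibitem{SH} M.~Steel and J.~Hein. Applying the Thorne--Kishino--Felsenstein model to sequence evolution on a star-shaped tree. \emph{Appl. Math. Lett.}, 14, 2001.

\bibitem{TKF} J.~L. Thorne, H.~Kishino, and J.~Felsenstein. An evolutionary model for maximum likelihood alignment of DNA sequences. \emph{J. Mol. Evol.}, 33, 1991.

\bibitem{WLPH} O.~Westesson, G.~Lunter, B.~Paten, and I.~Holmes. Phylogenetic automata, pruning, and multiple alignment. arXiv:1103.4347, 2011.

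\bibitem{Williams} R.~Williams. Nonuniform ACC circuit lower bounds. \emph{J. ACM}, 61, 2014.

\bibitem{Yates} F.~Yates. \emph{The Design and Analysis of Factorial Experiments}. Imperial Bureau of Soil Science, 1937.

\end{thebibliography}
}

\end{document}
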